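# On the probability of preserving optimal trajectories under a mixed Pareto–lexicographic principle of optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear vector problem on subsets of an $m$-element set whose criteria form lexicographically ordered Pareto groups. Whenever the later groups affect the choice, the quasistability radius is zero. We ask for the probability that at least a fraction $\theta$ of the optimal trajectories survives a small uniformly distributed perturbation, in the worst case over problems whose trajectories have distinct criterion vectors.

This probability is $1$ for the Pareto principle and $2^{-m}$ for the lexicographic principle with at least two criteria. For a fixed partition with $k\ge2$ criteria in the first group and at least two in some later group, it is $2^{-(1+o(1))m^2/(k-1)}$ for every fixed $0<\theta<1$, and also for $\theta=1$ if $k=2$. The proof gives the exact exponent of the probability that half of all subsets are efficient for $k$ uniformly random linear criteria.

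**Mathematics Subject Classification:** 90C27, 90C29, 90C31, 60F10.

**Key words and phrases:** vector trajectorial problem, partition of criteria, quasistability, Pareto set, large deviations.

## 1 Introduction

A stability radius describes what happens under all small perturbations of a discrete problem. When it vanishes, it does not tell whether harmful perturbations are rare or typical.

This matters especially for the principle of optimality studied by Bukhtoyarov and Emelichev [1], in which groups of criteria are consulted in order and each group compares by Pareto dominance. They found a formula for the quasistability radius, and variants were obtained in [2, 3]. A later group is consulted only after an exact tie in the first one. Hence the radius is zero in every problem where the later groups discard anything (Property 1 below).

In this article we ask how likely such a problem is to keep its optimal trajectories under a small *random* perturbation, and how the answer depends on the partition. We take the worst case over problems whose trajectories have distinct criterion vectors. The mixed principles turn out to be much more fragile than either principle that they generalize. The two classical probabilities are $1$ and $2^{-m}$. For every other fixed partition and large $m$, the probability is either $0$ or $2^{-\Theta(m^2)}$. Theorem 2 gives the exact constant in the exponent in the cases listed in the abstract, and two-sided bounds in the remaining cases.

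The closest earlier results belong to smoothed analysis. Radii of randomly perturbed scalar problems are studied in [4]. The expected size of a random Pareto set is estimated in [5–7]; see also the survey [8]. The strongest tail estimates that we know follow from the moment bounds of Brunsch and Röglin [6]. For $k$ criteria, the constant in their bound on the $c$-th moment is exponential in $c^2k^2$. For Pareto sets of size $2^{m-o(m)}$, Markov's inequality therefore gives an exponent of order $m^2/k^2$. For fixed $k$, with all criteria random, we obtain the exponent $m^2/(k-1)$ and show that it is exact. We also find the exponent of the probability that two random weight vectors induce the same Boolean term order in the sense of [9].

## 2 Basic definitions and notations

We identify subsets of an $m$-element set with points of $Q=\{0,1\}^m$ and put $N_n=\{1,\dots,n\}$. A problem $Z^n(A,\mathcal I)$ is given by a set of trajectories $T\subseteq Q$ with $|T|\ge2$, a matrix $A\in\mathbf R^{n\times m}$, and an ordered partition $\mathcal I=(I_1,\dots,I_s)$ of $N_n$. The submatrix with rows in $I$ is denoted by $A_I$. Vector inequalities are componentwise.

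A trajectory $t'$ is *preferred* to $t$ if $At'\ne At$ and $A_{I_r}t'\le A_{I_r}t$, where $I_r$ is the first group on which the two vectors differ. This relation is a strict partial order. The set $T^n(A,\mathcal I)$ of *optimal* trajectories consists of those to which no trajectory is preferred. It is contained in the Pareto set $P_1(A)$ of the first group. By [1], the quasistability radius in the metric $l_\infty$ is

$$\rho^n(A,\mathcal I)=\min_{t\in T^n(A,\mathcal I)}\ \min_{t'\in T\setminus\{t\}}\ \max_{i\in I_1}\frac{A_i(t'-t)}{\|t'-t\|_1}.\tag{1}$$

Call $t$ and $t'$ *tied* if $A_{I_1}t=A_{I_1}t'$.

**Property 1.** *If $T^n(A,\mathcal I)\ne P_1(A)$, then $\rho^n(A,\mathcal I)=0$.*

**Proof.** Take a nonoptimal $t\in P_1(A)$. Some optimal trajectory is preferred to $t$, and it must be tied with $t$. Now apply (1). ∎

Let $B$ be uniform on $[-1,1]^{n\times m}$. For $0<\theta\le1$ put

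$$p_\theta(A,\mathcal I)=\lim_{\varepsilon\to+0}\Pr\big\{|T^n(A,\mathcal I)\cap T^n(A+\varepsilon B,\mathcal I)|\ge\theta\,|T^n(A,\mathcal I)|\big\}.$$

The limit exists by the following property.

**Property 2.** *For every sufficiently small $\varepsilon>0$, almost surely an optimal trajectory $t$ remains optimal if and only if no trajectory $t'\ne t$ tied with $t$ satisfies $B_{I_1}t'\le B_{I_1}t$.*

**Proof.** Almost surely $(A+\varepsilon B)_{I_1}$ is injective on $Q$, so the first group decides all comparisons. If $t'$ is not tied with $t\in P_1(A)$, then $A_it'>A_it$ for some $i\in I_1$, and this persists for small $\varepsilon$. Tied trajectories are compared by $B_{I_1}$ alone. ∎

A problem is *separated* if $t\mapsto At$ is injective on $T$. Let $\pi_\theta(\mathcal I,m)$ be the infimum of $p_\theta(A,\mathcal I)$ over all separated problems with the given $\mathcal I$ and $m$.

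For $C\in\mathbf R^{k\times m}$, a set $Y\subseteq Q$ is a *$C$-antichain* if $Cy\le Cx$ holds for no distinct $x,y\in Y$. An example is

$$P(C)=\{x\in Q:\ Cy\le Cx\text{ for no }y\in Q\setminus\{x\}\}.$$

For almost every $C$, this is the Pareto set of $Q$.

Logarithms and the Shannon entropy $H$ are taken to base 2. We use two standard facts.

- The indicator of an event of probability $q$ has entropy at most $2\sqrt q$.
- (McDiarmid's inequality [13].) Suppose that a function $F$ of $N$ independent variables changes by at most 1 when one variable changes. Then, for $a\ge0$, each of the events $F\ge\mathsf EF+a$ and $F\le\mathsf EF-a$ has probability at most $e^{-2a^2/N}$.

## 3 Lemmas

Fix $k\ge2$, a number $0<\eta<1/10$, and a sequence $\delta=\delta(m)\in(0,1]$ with $\log(1/\delta)=o(m)$. We assume that $m$ is large in terms of these data. Put

$$d=k-1,\qquad \mu=\eta^2/8,\qquad \lambda=1/(\eta\mu),\qquad R=1+\sqrt\lambda .$$

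The plan is to split a random matrix into a $d$-row matrix $U$ and one row $h$. At each of $m$ scales we attach a dimension to the approximate coincidences among the subset sums of $U$. Small dimensions are improbable for $U$ (Lemma 4). Large dimensions leave little room for $h$ if a large antichain is to exist (Lemma 6). The dimensions cancel when the two estimates are combined.

The first proof uses the volume sampling argument of [10, 11].

**Lemma 1.** *At most $2^{\kappa+(4R+2)m^{2/3}}$ points of $Q$ lie within Euclidean distance $R$ of an affine subspace of dimension $\kappa$.*

**Proof.** Let $Y\neq\emptyset$ be the set of these points, and let $\xi$ be uniform on $Y$. The eigenvalues $\sigma_1\ge\dots\ge\sigma_m$ of its covariance matrix $\Sigma$ satisfy $\sum_{l>\kappa}\sigma_l\le R^2$. Put $r=\lceil m^{2/3}\rceil$ and $p=\kappa+r$. If $\operatorname{rank}\Sigma\le p$, then some set of at most $p$ coordinates determines $\xi$, and $|Y|\le2^p$. So assume that $\operatorname{rank}\Sigma>p$.

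The sum $S_p>0$ of the principal minors of order $p$ is the $p$-th elementary symmetric polynomial in the $\sigma_l$. Every set of $p+1$ indices contains at least $r$ indices exceeding $\kappa$. Hence $rS_{p+1}\le R^2S_p$.

Let $\Sigma_J$ be a nonsingular principal submatrix of order $p$, and let $l\notin J$. The mean square error of the best affine prediction of $\xi_l$ from $\xi_J$ is $v_l=\det\Sigma_{J\cup\{l\}}/\det\Sigma_J$. Averaging over $J$ with weights $\det\Sigma_J/S_p$, we find $J$ such that

$$\sum_{l\notin J}v_l\le(p+1)S_{p+1}/S_p\le mR^2/r .$$

The prediction, rounded to $\{0,1\}$, is wrong with probability at most $4v_l$. Therefore

$$\log|Y|=H(\xi)\le p+4\sum_{l\notin J}\sqrt{v_l}\le p+4Rm/\sqrt r\le\kappa+(4R+2)m^{2/3}.\qquad∎$$

Let $W\in\mathbf Z^{d\times m}$ have columns $w_1,\dots,w_m$. Its *fibres* are the nonempty level sets of $x\mapsto Wx$ on $Q$. Let $Q_i$ consist of the points of $Q$ that vanish after the $i$-th coordinate. For $x$ uniform on $Q$, a linear subspace $V\subseteq\mathbf R^m$ and $0\le i\le m$, put

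$$\Gamma_i=(Wx,x_{i+1},\dots,x_m),\qquad \Phi_i(V)=H(x+V\mid\Gamma_i),\qquad \Psi_i(V)=\dim V+\lambda\Phi_i(V).$$

Here $x+V$ is the random coset of $V$. Equivalently, $\Phi_i(V)=H(x'+V\mid Wx')$ for $x'$ uniform on $Q_i$. Thus $\Psi_i$ depends only on $w_1,\dots,w_i$. It takes finitely many values, and we denote its minimum by $\psi_i$. Clearly $\psi_0=0$ and $\psi_m\le\Psi_m(\mathbf R^m)=m$.

The next proof follows Topkis's argument for monotonicity of minimizers [12].

**Lemma 2.** *Each $\Psi_i$ has a minimizer $V_i$ containing all its other minimizers, and $V_0\subseteq V_1\subseteq\dots\subseteq V_m$.*

**Proof.** Let $i\le i'$, so that $\Gamma_i$ determines $\Gamma_{i'}$. Knowing the coset of $V\cap V'$ is equivalent to knowing the cosets of both $V$ and $V'$. Either of the latter determines the coset of $V+V'$. Hence

$$\begin{aligned}\Phi_i(V\cap V')-\Phi_i(V)&=H(x+V'\mid x+V,\Gamma_i)\\&\le H(x+V'\mid x+V+V',\Gamma_{i'})=\Phi_{i'}(V')-\Phi_{i'}(V+V').\end{aligned}$$

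It follows that $\Psi_i(V\cap V')+\Psi_{i'}(V+V')\le\Psi_i(V)+\Psi_{i'}(V')$. So if $V$ minimizes $\Psi_i$ and $V'$ minimizes $\Psi_{i'}$, then $V+V'$ minimizes $\Psi_{i'}$. Both assertions follow by taking minimizers of maximal dimension. ∎

Put $\kappa(W)=\dim V_m$. Note that

$$\kappa(W)\le\psi_m,\qquad \Phi_m(V_m)\le m/\lambda.\tag{2}$$

For $i\in N_m$, let $D_i(W)$ be the set of $w\in\mathbf Z^d$ with the following property. There is an injection $x\mapsto y$, from a set of at least $2\mu|Q_{i-1}|$ points of $Q_{i-1}$ into $Q_{i-1}$, such that

$$Wy=Wx+w,\qquad \operatorname{dist}(y-x,V_{i-1})\le R.\tag{3}$$

The set $D_i(W)$ depends only on $w_1,\dots,w_{i-1}$. It serves as a list of predictions for the next column.

**Lemma 3.** *Suppose that $W$ has at most $M$ fibres. Then*

(i) *$w_i\in D_i(W)$ for at least $m-\log M-3\eta m$ indices $i$;*

(ii) *$|D_i(W)|\le M\,2^{\kappa(W)-m+2\eta m}$ for every $i$.*

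**Proof.** (i) Put $a_i=H(x_i\mid\Gamma_i,x+V_i)\in[0,1]$. Since $\Gamma_{i-1}$ is equivalent to $(\Gamma_i,x_i)$, the symmetry of mutual information gives

$$H(x_i\mid\Gamma_i)-a_i=\Phi_i(V_i)-\Phi_{i-1}(V_i)\le(\psi_i-\psi_{i-1})/\lambda .$$

By the chain rule, $\sum_iH(x_i\mid\Gamma_i)=H(x\mid Wx)\ge m-\log M$. As $1/\lambda\le\eta$, we get $\sum_ia_i\ge m-\log M-\eta m$. The terms with $a_i<\eta$ contribute at most $\eta m$. By Lemma 2, the dimension of $V_i$ jumps by more than $1/\eta$ at most $\eta m$ times. So at least $m-\log M-3\eta m$ indices satisfy

$$a_i\ge\eta,\qquad \dim V_i-\dim V_{i-1}\le1/\eta .$$

Fix such an $i$. Divide $Q_i$ into classes according to the value of $(Wx,x+V_i)$. If a class has $n_0$ points with $x_i=0$ and $n_1$ points with $x_i=1$, form $\min(n_0,n_1)$ disjoint pairs, each with one point of either kind. Let $\nu$ be the total number of pairs. The entropy bound and Jensen's inequality give $a_i\le2\sqrt{\nu/2^i}$, so $\nu\ge4\mu|Q_{i-1}|$.

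Write each pair as $(x+e_i,y)$, where $x,y\in Q_{i-1}$ and $e_i$ is the $i$-th unit vector. Then $x\mapsto y$ is injective, $Wy=Wx+w_i$, and $\operatorname{dist}(y-x,V_i)\le1$.

Let $\Pi$ be the orthogonal projector onto $V_i\cap V_{i-1}^\perp$, and let $c$ be the centre of $Q_{i-1}$. The mean of $\|\Pi(x-c)\|_2^2$ over $Q_{i-1}$ is at most $\frac14\operatorname{rank}\Pi\le1/(4\eta)$. Thus at most a fraction $\mu$ of the points have $\|\Pi(x-c)\|_2>\sqrt\lambda/2$. Delete the pairs in which $x$ or $y$ is such a point. At least $2\mu|Q_{i-1}|$ pairs remain, and they satisfy

$$\operatorname{dist}(y-x,V_{i-1})\le\operatorname{dist}(y-x,V_i)+\|\Pi(y-x)\|_2\le R.$$

Hence $w_i\in D_i(W)$.

(ii) A *block* is a nonempty intersection of a fibre with a coset of $V_m$. Call it *heavy* if it contains at least a fraction $2^{-\eta m}$ of its fibre. There are at most $M2^{\eta m}$ heavy blocks. The number $\Phi_m(V_m)$ is the mean, over the points of $Q$, of the logarithm of the ratio of fibre size to block size. By (2) and Markov's inequality, at most a fraction $1/(\lambda\eta)=\mu$ of $Q$ lies outside the heavy blocks.

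Let $w\in D_i(W)$. Extend its injection by giving $x$ and $y$ the same arbitrary coordinates $i,\dots,m$. The new injection is defined on at least $2\mu2^m$ points and still satisfies (3). For at least $\mu2^m$ of these points, the image $y$ lies in a heavy block $G$. Since $V_{i-1}\subseteq V_m$, the point $x$ is then within distance $R$ of the coset of $V_m$ containing $G$.

The pair $(x,G)$ determines $w$. Counting these pairs by Lemma 1, we obtain

$$|D_i(W)|\,\mu2^m\le M2^{\eta m}\,2^{\kappa(W)+(4R+2)m^{2/3}},$$

which implies (ii) for large $m$. ∎

For $U\in[-2,2]^{d\times m}$ and $j\in N_m$, put $W^j=\lfloor2^{j/d}U\rfloor$, with entrywise rounding. The sequence $(\kappa(W^1),\dots,\kappa(W^m))$ is the *profile* of $U$.

**Lemma 4.** *Let $U$ be uniform on $[-2,2]^{d\times m}$. A given profile $(\kappa_1,\dots,\kappa_m)$ with sum $K$ has probability at most $2^{K-m^2+8\eta m^2}$.*

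**Proof.** The matrix $W^j$ has at most $(7m)^d2^j\le2^{j+\eta m}$ fibres. Let $\mathcal A_{ij}$ be the event that its $i$-th column belongs to $D_i(W^j)$ and that $|D_i(W^j)|\le2^{j+\kappa_j-m+3\eta m}$. This event depends only on the first $i$ columns of $U$. A column of $W^j$ takes any given value with probability at most $2^{-j}$. So, conditionally on the first $i-1$ columns of $U$, the event $\mathcal A_{ij}$ has probability at most $2^{\kappa_j-m+3\eta m}$.

Suppose that $U$ has the given profile. By Lemma 3, for each $j$ at least $m-j-4\eta m$ of the events $\mathcal A_{ij}$ occur. Put $m'=\lfloor m-4\eta m\rfloor-1$. Going through $j=m',m'-1,\dots,1$, we can choose distinct indices $i(j)$ for which $\mathcal A_{i(j),j}$ occurs.

There are at most $m^m$ possible choices. For each of them, expose the columns in order. The total probability is at most

$$m^m\prod_{j\le m'}2^{\kappa_j-m+3\eta m}\le m^m\,2^{K-m^2+7\eta m^2+2m}\le2^{K-m^2+8\eta m^2}.\qquad∎$$

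A *random $W$-pair* $(x,y)$ is obtained by choosing $x$ uniformly in $Q$ and then $y$ uniformly in the fibre of $x$.

**Lemma 5.** *Let $Y\subseteq Q$, $|Y|\ge\delta2^m$, and $\dim V\le\kappa(W)-\eta m$. With probability at least $\delta^2/4$, a random $W$-pair satisfies $x,y\in Y$ and $x-y\notin V$.*

**Proof.** In each fibre choose a largest part of $Y$ lying in one coset of $V$. Let $Y'$ be the union of these parts. We first show that $|Y'|<\delta2^{m-1}$.

Suppose otherwise. For $x$ uniform on $Q$, let $x'$ be a point of $Y'$ nearest to $x$ in Hamming distance. McDiarmid's inequality for this distance gives

$$\mathsf E\|x-x'\|_1\le\sqrt{m\ln(2/\delta)/2}=o(m).$$

With $q_l=\Pr\{x_l\ne x'_l\}$, it follows that

$$H(x-x')\le\sum_l(2\sqrt{q_l}+q_l)\le3\sqrt{m\,\mathsf E\|x-x'\|_1}=o(m).$$

The values $Wx$ and $x-x'$ determine $Wx'$, hence $x'+V$, and hence $x+V$. Thus $\Phi_m(V)=o(m)$, uniformly in $W$, $Y$ and $V$. This gives $\Psi_m(V)<\kappa(W)$, contrary to (2).

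For a fibre $F$ put $b_F=|F\cap(Y\setminus Y')|$. Every $x\in F\cap Y$ has at least $b_F$ partners $y\in F\cap Y$ with $x-y\notin V$. By the Cauchy–Schwarz inequality, the required probability is at least

$$2^{-m}\sum_F\frac{b_F^2}{|F|}\ge2^{-2m}\Big(\sum_Fb_F\Big)^2\ge\frac{\delta^2}4.\qquad∎$$

Let $\mathcal H(U)$ be the set of rows $h\in[-1,1]^m$ for which there is $Y\subseteq Q$ with $|Y|\ge\delta2^m$ and

$$|h(x-y)|\le\|U(x-y)\|_\infty\quad\text{for all }x,y\in Y.\tag{4}$$

**Lemma 6.** *If the profile of $U$ has sum $K$, then*

$$\operatorname{vol}\mathcal H(U)\le(8m/\delta^2)^m\,2^{-(K-\eta m^2-m)/d}.$$

**Proof.** Let $(\kappa_j)$ be the profile. For each positive integer $l$ for which it exists, let $j_l$ be the largest $j$ with $\kappa_j\ge l+\eta m$. These values of $l$ form an initial segment $1,\dots,N$, where $0\le N\le m$. Counting the pairs $(l,j)$ with $\kappa_j\ge l+\eta m$ gives

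$$\sum_lj_l\ge K-\eta m^2-m.$$

Choose independent random $W^{j_l}$-pairs, and let $z_l$ be their differences. Since $W^{j_l}z_l=0$, we have $\|Uz_l\|_\infty\le m2^{-j_l/d}$.

Fix $h\in\mathcal H(U)$ and a corresponding set $Y$. Apply Lemma 5 successively with $V=\operatorname{span}(z_1,\dots,z_{l-1})$. With probability at least $(\delta^2/4)^m$,

$$z_1,\dots,z_N\text{ are linearly independent and }|hz_l|\le m2^{-j_l/d}\text{ for all }l.\tag{5}$$

Now fix linearly independent integer vectors $z_1,\dots,z_N$ and complete them to a basis by coordinate unit vectors. The determinant is a nonzero integer. So the rows $h\in[-1,1]^m$ satisfying (5) have volume at most $(2m)^m2^{-\sum j_l/d}$. Fubini's theorem gives

$$(\delta^2/4)^m\operatorname{vol}\mathcal H(U)\le(2m)^m2^{-\sum j_l/d}.\qquad∎$$

The last lemma supplies lower bounds. Its final construction thickens the classical knapsack example with weights and profits $2^i$ (see [8]).

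**Lemma 7.** *Let $C$ be uniform on $[-1,1]^{k\times m}$.*

(i) *For fixed $0<\theta<1$, uniformly over nonempty $Y\subseteq Q$,*

$$\Pr\{|Y\cap P(C)|\ge\theta|Y|\}\ge2^{-m^2/d-O(m\log m)}.$$

(ii) $\Pr\{P(C)=Q\}\ge2^{-\min\{k/2,\ \log3\}\,m^2/d-O(m\log m)}$.

**Proof.** Let $g$ be the sum of the rows of $C$. The map $C\mapsto(C_1,\dots,C_d,g)$ preserves volume. Moreover,

$$Cz\le0\quad\Longrightarrow\quad|C_az|\le|gz|\ \text{ for all }a.\tag{6}$$

For $0<\tau\le1/k$, condition on $\|C_a\|_\infty\le1/k$ for $a\le d$ and on $\|g\|_\infty\le\tau$. This event has probability $k^{-dm}\tau^m$. Under it, the entries of $C_1,\dots,C_d$ are independent and uniform on $[-1/k,1/k]$. By (6), any nonzero $z\in\{-1,0,1\}^m$ satisfies $Cz\le0$ with conditional probability at most $(km\tau)^d$.

Choose $\tau$ so that $(km\tau)^d=(1-\theta)2^{-m-1}$. The conditional mean of $|Y\setminus P(C)|$ is then at most $(1-\theta)|Y|/2$, and Markov's inequality proves (i). If instead $(km\tau)^d=3^{-m}/2$, then with conditional probability at least $1/2$ no such $z$ satisfies $Cz\le0$. This proves (ii) with the constant $\log3$.

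For the constant $k/2$, divide the columns into $d$ sequences whose lengths differ by at most one. Put $q=2+1/m$ and $\beta=1/(5m^2)$. For the $l$-th column of the $a$-th sequence, $l\ge1$, impose two conditions:

- its first $d$ entries differ from those of $q^{-l}e_a$ by at most $\beta q^{-l}$;
- the sum of all its entries has absolute value at most $\beta q^{-l}$.

For large $m$ such columns lie in $[-1,1]^k$. The probability of these conditions is the product of $(\beta q^{-l})^k$ over all columns, which is $2^{-km^2/(2d)-O(m\log m)}$.

Given a nonzero $z\in\{-1,0,1\}^m$, choose a column in its support with the least $l$, say in the $a$-th sequence. Then

$$|C_az|\ge q^{-l}\Big(1-\frac1{q-1}-m\beta\Big)=q^{-l}\Big(\frac1{m+1}-\frac1{5m}\Big)>m\beta q^{-l}\ge|gz|.$$

By (6), $P(C)=Q$. ∎

## 4 Theorems

**Theorem 1.** *Let $k\ge2$ be fixed, let $C$ be uniform on $[-1,1]^{k\times m}$, and let $\delta\in(0,1]$ satisfy $\log(1/\delta)=o(m)$. The probability that there is a $C$-antichain with at least $\delta2^m$ points is at most*

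$$2^{-m^2/(k-1)+o(m^2)}.$$

**Proof.** Put $h=C_k$ and $U_a=C_a-C_k$ for $a\le d$. This change of variables preserves volume, and $U\in[-2,2]^{d\times m}$. If $|hz|>\|Uz\|_\infty$, then all components of $Cz$ have the same sign. Hence every $C$-antichain satisfies (4).

The probability in question is therefore at most $2^{-km}4^{dm}\,\mathsf E\operatorname{vol}\mathcal H(U)$, where $U$ is now uniform on $[-2,2]^{d\times m}$.

A probability does not exceed its $d$-th root. So, by Lemma 4, a profile with sum $K$ has probability at most $2^{(K-m^2+8\eta m^2)/d}$. By Lemma 6, its contribution to the expectation is at most

$$(8m/\delta^2)^m\,2^{(-m^2+9\eta m^2+m)/d}.$$

There are at most $(m+1)^m$ profiles. The probability is thus at most $2^{-(1-9\eta)m^2/d+o(m^2)}$, and $\eta$ can be arbitrarily small. ∎

**Theorem 2.** *Fix a partition $\mathcal I=(I_1,\dots,I_s)$ and $0<\theta\le1$. Put $k=|I_1|$.*

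(a) *If $s=1$, then $\pi_\theta(\mathcal I,m)=1$.*

(b) *If $s\ge2$ and all groups are singletons, then $\pi_\theta(\mathcal I,m)=2^{-m}$.*

(c) *If $k=1$ and some later group is not a singleton, then $\pi_\theta(\mathcal I,m)=0$ whenever $\theta2^m>1$.*

(d) *If $k\ge2$ and $s\ge2$, then as $m\to\infty$*

$$2^{-\overline\gamma m^2-O(m\log m)}\le\pi_\theta(\mathcal I,m)\le2^{-\underline\gamma m^2+o(m^2)},$$

*where*

$$\underline\gamma=\begin{cases}\dfrac1{k-1}&\text{if some later group is not a singleton,}\\[2mm]\dfrac1k&\text{otherwise,}\end{cases}\qquad\overline\gamma=\begin{cases}\dfrac1{k-1}&\text{if }\theta<1,\\[2mm]\dfrac{\min\{k/2,\log3\}}{k-1}&\text{if }\theta=1.\end{cases}$$

*In particular, the two constants coincide if some later group is not a singleton and either $\theta<1$ or $k=2$.*

**Proof.** We use Property 2 with $C=B_{I_1}$. Put $b=(1,2,\dots,2^{m-1})$.

(a) A separated problem with one group has no ties between distinct trajectories.

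(b) A separated problem has a unique optimal trajectory $t$. It survives if the row $C$ is negative on the support of $t$ and positive elsewhere. This has probability $2^{-m}$. Equality holds for $T=Q$, $A_{I_2}=b$, and all other rows zero.

(c) Take $T=Q$. Let two rows of a later group be $b$ and $-b$, and let all other rows vanish. The problem is separated, and all its trajectories are optimal and tied. The survivors form the set $P(C)$. For $k=1$ this is almost surely a single point.

(d) Every optimal trajectory in $P(C)$ survives. So Lemma 7 with $Y=T^n(A,\mathcal I)$ gives the lower bound, even for problems that are not separated. If some later group is not a singleton, the upper bound follows from the construction in (c) and Theorem 1.

It remains to treat partitions whose later groups are all singletons. Put $\ell=\lceil3\log m\rceil$ and $m_0=m-\ell$. Write the points of $Q$ as $(y,u)\in\{0,1\}^{m_0}\times\{0,1\}^\ell$. Choose a row $g\in[-1,1]^{m_0}$ and points $x_u\in\{0,1\}^{m_0}$, one for each $u$, independently and uniformly. Let

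$$T=\{(y,u):\ gy\ge gx_u\}.$$

Let two criteria of $I_1$ be the integer with binary digits $u$ and its negative. Let the criterion of $I_2$ be $gy$, and let the others vanish. Almost surely the problem is separated and its optimal trajectories are the $2^\ell$ points $(x_u,u)$. Two trajectories are tied exactly when they have the same $u$.

Form $C'$ from the first $m_0$ columns of $C$ by adding the row $-g$. It is uniform on $[-1,1]^{(k+1)\times m_0}$ and independent of the points $x_u$. The trajectory $(x_u,u)$ survives exactly when $x_u\in P(C')$.

Apply Theorem 1 to the event $|P(C')|\ge\theta2^{m_0-1}$. Outside this event, apply McDiarmid's inequality to the number of survivors, conditionally on $C'$. The mean of $p_\theta(A,\mathcal I)$ over the construction is at most

$$2^{-m_0^2/k+o(m^2)}+e^{-\theta^22^\ell/2}=2^{-m^2/k+o(m^2)}.$$

Some separated problem therefore satisfies this bound. ∎

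We have not determined the exact constant in (d) when $\theta=1$ and $k\ge3$, or when all later groups are singletons.

## 5 Corollaries

The extremal example used in (c) and (d) has a vanishing first group. This is not essential.

**Corollary 1.** *Fix $\mathcal I$ with $k=|I_1|\ge2$, and fix $0<\theta<1$. Consider any sequence of problems with $2^{m-o(m)}$ optimal trajectories, in which the entries of $A_{I_1}$ are integers of absolute value at most $2^{o(m)}$. Then*

$$p_\theta(A,\mathcal I)=2^{-m^2/(k-1)+o(m^2)}.$$

**Proof.** There are $2^{o(m)}$ classes of tied trajectories. If a fraction $\theta$ of the optima survives, then one class contains $2^{m-o(m)}$ survivors. They form a $B_{I_1}$-antichain, so Theorem 1 gives the upper bound. Lemma 7(i) gives the lower bound. ∎

**Corollary 2.** *Fix $k\ge2$. Let the coefficients of $k$ linear criteria be independent, with densities on $[-1,1]$ bounded by $\phi=2^{o(m)}$. For any $T\subseteq Q$ and any threshold of the form $2^{m-o(m)}$, the size of the Pareto set reaches this threshold with probability at most $2^{-m^2/(k-1)+o(m^2)}$. The exponent is attained for $T=Q$, uniform coefficients and the threshold $2^{m-1}$.*

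**Proof.** The Pareto set is almost surely an antichain, and the joint density is at most $(2\phi)^{km}=2^{o(m^2)}$ times the uniform one. Apply Theorem 1 for the bound, and Lemma 7(i) with $Y=Q$ for its attainment. ∎

Almost every weight vector $w$ orders $Q$ linearly by the values $wx$. These orders correspond to the chambers of the arrangement of hyperplanes with normals in $\{-1,0,1\}^m\setminus\{0\}$, studied in [9].

**Corollary 3.** *Two independent vectors, uniform on $[-1,1]^m$, induce the same order on $Q$ with probability $2^{-m^2+o(m^2)}$. The most probable order and the lexicographic order both have probability $2^{-m^2/2+o(m^2)}$.*

**Proof.** Almost surely, the orders of $w$ and $w'$ coincide exactly when $P(C)=Q$ for the matrix with rows $w$ and $-w'$. Theorem 1 and Lemma 7(ii) with $k=2$ give the first assertion.

This probability is the sum of the squared probabilities of all orders. Hence no order has probability above $2^{-m^2/2+o(m^2)}$. With $q$ and $\beta$ as in Lemma 7, the conditions $|w_l-q^{-l}|\le\beta q^{-l}$, $l\in N_m$, make each weight exceed the sum of all later ones. They force the lexicographic order and hold with probability $2^{-m^2/2-O(m\log m)}$. ∎
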